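# A provable algorithm for learning topics from constant-length documents without catchwords

Claude

*Autonomous unpublished manuscript*

**Abstract.** Provable algorithms for topic models make one of three demands: special words in every topic (anchor words, catchwords), a prescribed law for the topic weights (pure, Dirichlet), or documents whose length grows with the number of topics. We show that none of these is needed when the topics are linearly independent and a constant share $\varepsilon_0$ of each topic's documents is nearly pure.

If those documents have impurity $\delta$, below an absolute constant, we recover every topic to $l_1$ error $O(\delta+\eta)$ from documents of $O(\log(2/\varepsilon_0)/\sqrt\eta)$ words. This length does not depend on the number of topics, the vocabulary or the condition number, and we prove that it is optimal. For fixed $\varepsilon_0$ and $\eta$, the running time is polynomial and the number of documents is nearly linear in the vocabulary size. For strongly dominant, balanced admixtures, three words per document suffice. The main tool is an affine-invariant algorithm that finds the vertices of a hidden simplex from a body filling it up to a constant error, independent of the dimension.

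## 1 Introduction

In a topic model, each document has its own convex combination of $k$ fixed word distributions, the topics, and its words are independent draws from that combination. Without further assumptions the corpus does not determine the topics.

Bansal, Bhattacharyya and Kannan [7] observed that real corpora have structure on the document side. Most documents have a dominant topic, and a noticeable fraction (2% to 40% in their four corpora) are almost entirely about one topic. Their algorithm TSVD exploits this and recovers topics with bounded $l_1$ error. It also needs structure on the word side: every topic must have *catchwords*, and documents must be long enough for each catchword to occur $\Omega(\log k)$ times.

Is the structure on the document side enough by itself? The obstacle is that a short, nearly pure document cannot be recognized. Suppose the vocabulary has $d$ words and every entry of every topic lies in $[0.9/d,\,1.1/d]$. Then there are no catchwords, and $m$ words carry only $O(m)$ bits about a document's topic. For $m\ll\log k$, even the dominant topic cannot be guessed. We show that the topics can be learned without classifying any document.

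**Our Contributions:** We give an algorithm, Moment SVD (MSVD), for arbitrary linearly independent topics and an unknown, arbitrarily correlated distribution of topic weights. Its $l_1$ error on a topic is governed by how well a polynomial of degree $(m-1)/2$ can isolate that topic (Theorem 3.1). No factor of $k$, $d$ or the condition number multiplies this error. The consequences are as follows.

- Three words per document suffice for strongly dominant, balanced admixtures (Corollary 3.2).
- A constant share of nearly pure documents suffices for learning from constant-length documents, whatever the other documents look like (Corollary 3.3).
- The document length is optimal up to a constant factor. For two topics, the error is optimal up to a factor $1.05$ for every weight distribution covered by the theorem (Section 4).

To our knowledge, this is the first polynomial-time algorithm for documents of bounded length that assumes neither a pattern in the topic matrix nor a prescribed form for the weights.

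**Problem Definition:** The topics are the columns $M_1,\dots,M_k$ of a $d\times k$ matrix $M$, with $k\ge2$. Each is a probability vector. A document is generated by drawing a probability vector $W\in\mathbb R^k$ from an unknown distribution, the *prior*, and then drawing $m$ independent words from $P=MW$. Documents are independent. If only word counts are given, we order the words at random. The task is to estimate the columns of $M$ in $l_1$, up to a permutation.

We write $\Delta=\max_{l,l'}|M_l-M_{l'}|_1\le2$. The Euclidean norm of a vector or tensor is $|\cdot|$, and the spectral norm of a matrix is $\|\cdot\|$.

## 2 Previous Results

*Assumptions on words.* Papadimitriou et al. [19] treat pure documents with primary words. Arora et al. [5, 3] allow any prior and two-word documents, but require anchor words. The relaxation in [14] still constrains the pattern of zeros in $M$. Our starting point is the following result.

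**Theorem 2.1** ([7]). *Suppose that every document has a dominant topic and each topic is dominant with probability at least $w_0$. Suppose also that each topic has weight at least $1-\delta$ in an $\varepsilon_0w_0$ fraction of the documents, and that the Catchwords and No-Local-Min assumptions of [7] hold. Then TSVD finds $\hat M$ with $\sum_l|\hat M_l-M_l|_1=O(k\delta)$ from polynomially many documents.*

The Catchwords assumption forces $m\ge 8\ln(20k)/(\delta^2M_{il})$ for every catchword $i$ of topic $l$.

*Assumptions on the prior.* For linearly independent topics, three words suffice if all documents are exactly pure [2] or the prior is Dirichlet [1]. These methods rest on an exact algebraic form of the moments. Recent work on dependent topics [22] also assumes a Dirichlet prior. Ma, Shi and Steurer [18] decompose orthogonal tensors under constant spectral error, with an $l_2$ guarantee. The dictionary learning algorithms of [8, 18] allow dependent coefficients, but need equal coordinate moments and vanishing non-square moments.

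*Long documents.* The latent simplex algorithms [9, 6, 10] use nearly pure documents without catchwords. They need the noise to be smaller than the simplex by a factor polynomial in $k$, so the document length grows with $k$. Li et al. [17] learn an arbitrary law of $P$ in transportation distance, using $(k/\varepsilon)^{O(k)}$ documents of length $\mathrm{poly}(k/\varepsilon)$. Without linear independence, even pure mixtures can require $2k-1$ words [20].

*Ideas we borrow.* Approximating a support by reweighting with squared polynomials underlies Gauss quadrature [13] and Lasserre's hierarchy [16]; see [11] for the inverse-square rate. Ellipsoidal preconditioning for vertex finding appears in Gillis and Vavasis [12], who prove a noise tolerance of order $k^{-3/2}$. Gaussian probes that succeed with inverse polynomial probability appear in [18, 10]. Our purity test is related to the robust loner test of [4], and our last step to the clean-up phase of [3]. The new ingredient is a two-level ellipsoid (Lemma A.7). It keeps an undiscovered vertex within reach of a probe at a constant error level.

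## 3 Learning Topics without Catchwords

### 3.1 Assumptions: Independent topics and nearly pure documents

Throughout, $m=2t+1$ with $t\ge1$; longer documents can be truncated. We fix $w>0$ with $E[W_l^2]\ge w$ for all $l$.

**Independence Assumption:** $|Mv|_1\ge\gamma|v|_1$ for all $v\in\mathbb R^k$.

This is the independence coefficient of [15]. Every full-rank $M$ has some $\gamma\in(0,1]$. The value of $\gamma$ affects the number of documents we need, but not their length.

**Witness Assumption:** For each topic $l$ there is a form $\psi_l(W)=\langle a_l,W^{\otimes t}\rangle$, with $|a_l|\le1$, such that
$$E[\psi_l^2]\ge\tau,\qquad E[(1-W_l)\,\psi_l^2]\le\delta_l\,E[\psi_l^2].\tag{1}$$

We call $\delta_l$ the *impurity* of topic $l$. It bounds the average weight of the other topics after the corpus is reweighted by $\psi_l^2$. The algorithm does not know the witnesses $\psi_l$. We will show that they exist under the following condition.

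**Nearly Pure Documents Assumption:** For each topic $l$,
$$E\big[W_l^2\,\mathbf 1\{W_l\ge1-\delta\}\big]\ \ge\ \varepsilon_0\,E[W_l^2].\tag{2}$$

In words: given that the first two words came from topic $l$, the document is nearly pure with probability at least $\varepsilon_0$. Here are two examples.

- Under the purity hypothesis of Theorem 2.1, if $E[W_l^2]\le bw_0$ for all $l$, then (2) holds with $(1-\delta)^2\varepsilon_0/b$ in place of $\varepsilon_0$. In a balanced corpus $b=O(1)$, and one can always take $b=1/w_0$.
- Let the prior be Dirichlet with parameters $\alpha_1,\dots,\alpha_k$ of sum $\alpha_0\le a$. After reweighting by $W_l^2$, the variable $1-W_l$ has law $\mathrm{Beta}(\alpha_0-\alpha_l,\alpha_l+2)$, which is stochastically smaller than $\mathrm{Beta}(a,1)$. So (2) holds for every $\delta$ with $\varepsilon_0=\delta^a$. Since (2) is linear in the prior, it also holds for every mixture of such Dirichlet laws.

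### 3.2 The MSVD Algorithm

Although $W$ is hidden, $t$ words give an unbiased estimate of any form $\psi$ of degree $t$ in $P$. So $2t+1$ words let us estimate the reweighted mean $E[\psi^2P]/E[\psi^2]$. The weights are nonnegative, so every such mean lies inside the topic simplex. By (1), some of these means lie near the vertices. Maximizing a linear function over all of them is an eigenvalue problem.

It remains to find the vertices. A Gaussian linear function singles out a given vertex with probability $1/\mathrm{poly}(k)$, provided its covariance is adapted to the simplex. The usual choice of covariance, from the smallest enclosing ellipsoid, fails at constant impurity. Suppose the only points near vertex $l\ge3$ are $(1-\delta)M_l+\delta M_1$ and $(1-\delta)M_l+\delta M_2$. The ellipsoid is then stretched by a factor of order $\delta\sqrt k$ along $M_1-M_2$, and the probes no longer separate those two topics.

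We therefore keep only one representative for each vertex found so far. The ellipsoid must fit these representatives tightly, and it need only contain the remaining points up to a constant factor. This slack leaves room in the directions of the undiscovered vertices. The representatives are chosen by a purity test. The test can accept impure points, but only those supported almost entirely on undiscovered vertices, and these do no harm.

### 3.3 Topic recovery using Moment SVD

Given symmetric matrices $B_1,\dots,B_k$, define
$$B(f)=\sum_jf_jB_j,\qquad \|f\|_B=\|B(f)\|,\qquad \|y\|_*=\max_{\|f\|_B\le1}f\cdot y,\qquad \Gamma(Q)=\sum_{j,j'}Q_{jj'}B_jB_{j'}.$$
The routine $\mathrm{Probe}(f)$ computes a unit eigenvector $u$ of $B(f)$ for an eigenvalue of largest modulus. It returns $y=\pm(u^TB_ju)_{j\le k}$, with the sign chosen so that $f\cdot y=\|f\|_B$.

**Moment SVD (MSVD).** The parameters are $k,t,\gamma,\tau,\varepsilon$. Put
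$$\kappa=\varepsilon/100,\qquad \zeta=\tfrac12\kappa^2\tau(\gamma/2)^{2t},\qquad c_1=1100 .$$

1. Split the corpus into three parts of $s$ documents each.
2. **Word Features.**
   - (a) Let $D_i$ be $1/d$ plus the fraction of documents in part 1 whose first word is $i$.
   - (b) Let $\hat\Sigma$ be the average over part 2 of $(e_ie_{i'}^T+e_{i'}e_i^T)/(2\sqrt{D_iD_{i'}})$, where $i,i'$ are the first two words.
   - (c) Let the columns of $U$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $\hat\Sigma$. Put $x(i)=U^Te_i/\sqrt{D_i}$.
3. **Moments.** For a document $(i_1,\dots,i_m)$ in part 3, put $X=x(i_1)\otimes\dots\otimes x(i_t)$, $X'=x(i_{t+1})\otimes\dots\otimes x(i_{2t})$ and $Y=(XX'^T+X'X^T)/2$. Let $\hat H_i$ be the average of $Y\,\mathbf 1\{i_m=i\}$, and let $\hat H=\sum_i\hat H_i$.
4. **Truncated SVD.** Take an orthonormal eigenbasis of $\hat H$. Let $V$ have a column $v/\sqrt\lambda$ for each eigenpair $(\lambda,v)$ with $\lambda\ge\zeta$. Put $B_j=\sum_ix_j(i)\,V^T\hat H_iV$ for $j\le k$.
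5. **Find Vertices.** Start with an empty list $L$. Repeat (a)–(c) $200k(4k)^{c_1}$ times, and then do (d).
   - (a) **Select.** Say that $y\in L$ *passes* if
     $$\max\big\{f\cdot y:\ \|f\|_B\le1,\ \ f\cdot y'\le1.03-0.49\|y-y'\|_*\ \ \forall y'\in L\cup-L\big\}\ \ge\ 0.965 .$$
     Let $S$ be a maximal set of passing points in which any two members satisfy $\|y\pm y'\|_*>1$ for both signs.
   - (b) **Fit.** Maximize $\ln\det Q$ over $Q\succ0$, subject to $z^TQz\le1$ for $z\in S$ and $\Gamma(Q)\preceq5I$.
   - (c) **Probe.** Draw $f\sim N(0,Q)$ and add $\mathrm{Probe}(f)$ to $L$.
   - (d) **Polish.** Recompute $S$ as in (a). Then do the following twice: compute the basis $f^1,\dots,f^k$ dual to $S$, and replace $S$ by $\{\mathrm{Probe}(f^l)\}_{l\le k}$. Let $u_1,\dots,u_k$ be the eigenvectors used in the second round.
6. **Find Topic Vectors.** Return $\hat M_{il}=u_l^TV^T\hat H_iVu_l$.

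We count arithmetic operations on reals and treat eigendecompositions as exact. The convex programs need only be solved approximately. In 5(a), values may be rounded down by up to $10^{-3}$. In 5(b), any feasible point within $1/(5(k+1)^2)$ of the optimal value will do.

**Theorem 3.1 (Main Theorem).** *Suppose the Independence and Witness assumptions hold. Let $\varepsilon>0$ satisfy $\delta_l+\varepsilon\le0.01$ for all $l$, and let*
$$s\ \ge\ c\,d\ln(2d)\,\frac{k^2}{\tau^2\varepsilon^6}\left(\frac{8k}{\gamma^2w}\right)^{m},$$
*where $c$ is an absolute constant. Then MSVD runs in time polynomial in $s$. With probability at least $0.9$, after a permutation of the columns,*
$$|\hat M_l-M_l|_1\ \le\ 1.05\,\Delta\,\delta_l+\varepsilon\qquad\text{for every }l .$$

**Corollary 3.2 (Three words).** *Suppose the Independence assumption holds, $E[W_l^3]\ge(1-\delta)E[W_l^2]$ for all $l$, and $\delta+\varepsilon\le0.01$. Then $d\ln(2d)\,\mathrm{poly}(k,1/\gamma,1/w,1/\varepsilon)$ documents of three words give every topic to $l_1$ error $2.1\delta+\varepsilon$, in polynomial time.*

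*The moment condition holds with $\delta=(1+b)(1-\alpha)$ if every document has a dominant topic of weight at least $\alpha>1/2$, and $E[W_l;\,W_l<\alpha]\le b\,E[W_l;\,W_l\ge\alpha]$ for all $l$.*

The last inequality says that a topic emits at most $b$ times as many words in a minor role as in a dominant role.

**Corollary 3.3 (Constant length).** *Suppose the Independence and Nearly Pure Documents assumptions hold. Let $\eta,\varepsilon>0$ satisfy $\delta+\eta+\varepsilon\le0.01$, and let $m$ be the least odd integer with*
$$m\ \ge\ 2+\frac{\ln(4/\varepsilon_0)}{2\,\mathrm{arsinh}\sqrt\eta}.$$
*Then $d\ln(2d)\,\varepsilon^{-6}(k/\gamma w)^{O(m)}$ documents of $m$ words give every topic to $l_1$ error $1.05\Delta(\delta+\eta)+\varepsilon$. The running time is polynomial in the number of documents.*

For example, take any mixture of Dirichlet priors with bounded parameter sums. For each fixed $\varepsilon$, its topics can be learned to $l_1$ error $O(\varepsilon)$ in polynomial time from documents of $O(\log(1/\varepsilon)/\sqrt\varepsilon)$ words.

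Compared with Theorem 2.1, Corollary 3.3 drops the Catchwords, No-Local-Min and dominance assumptions. It does not formally contain that theorem. TSVD does not assume linear independence, it allows $\delta$ up to $0.08$, and its exponent does not depend on the share of pure documents.

Appendix A states the lemmas behind the Main Theorem, and Appendix B gives all proofs.

## 4 Lower Bounds

The first bound shows that impurity is the right measure of error.

**Theorem 4.1.** *Let $k=2$ and $M_1\ne M_2$, and take any prior with at least $t+1$ support points. Let $\delta_l^*$ be the least impurity of topic $l$ over all forms of degree $t$. There is a second model, with distinct topics $M_1',M_2'$ and zero impurities, that generates the same distribution of $(2t+1)$-word documents and has $|M_l'-M_l|_1=\Delta\delta_l^*$ for $l=1,2$.*

An estimator that is consistent at zero impurity must converge to $M'$ on both models. So the factor $1.05$ in Theorem 3.1 cannot be replaced by any number below $1$.

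**Theorem 4.2.** *Let $0<\eta\le0.01$, $0<\gamma\le1/2$ and $0<\varepsilon_0<1/3$. Let $r$ be an integer with*
$$1\le r\le\frac{\ln(1/3\varepsilon_0)}{2\,\mathrm{arsinh}\sqrt\eta}.$$
*There are two models with $k=d=2$ and $w=1/4$ that satisfy the Independence assumption, and (2) with $\delta=0$. A topic of the second is at distance $\eta\Delta$ from the nearest topic of the first, where $\Delta$ refers to the first model. Moreover:*

*(a) If $m\le r$, the two models generate the same distribution of documents.*

*(b) If $m\gamma^2\le1/8$, distinguishing them takes $\Omega\big((4m\gamma^2)^{-(r+1)/2}\big)$ documents.*

Corollary 3.3 and part (a) determine the best possible error when a share $\varepsilon_0\le1/4$ of the documents is exactly pure. For $m$ at least a large constant times $\ln(1/\varepsilon_0)$, that error is $\Theta\big(\Delta\ln^2(1/\varepsilon_0)/m^2\big)$. Part (b) shows that the exponent of $1/\gamma$ in Corollary 3.3 must be linear in $m$.

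## Conclusion

For linearly independent topics, nearly pure documents are enough for efficient recovery, even when they are too short to be recognized. MSVD is a theoretical algorithm: we have not optimized its constants, and its running time is a polynomial of high degree. It would be useful to find a fast version of Step 5, and to determine how far the impurity bound $0.01$ can be raised.

## Appendix A: Line of Proof

We assume the hypotheses of Theorem 3.1. Put $\xi=\kappa/k$ and $\nu=\xi\gamma\zeta/2$.

### A.1 From documents to a hidden basis

**Lemma A.1 (Features).** *Let $D=\mathrm{diag}(D_i)$ and $G=U^TD^{-1/2}M$. With probability at least $0.98$ over parts 1 and 2, the least singular value of $G$ is at least $\gamma/2$, and a word $i$ of a fresh document satisfies*
$$E[x(i)\mid W]=GW,\qquad E[\,|x(i)|^2\mid W]\le2k/w .$$

We condition on this event from now on. Put $\phi=(GW)^{\otimes t}$, $H_i=E[P_i\,\phi\phi^T]$ and $H=\sum_iH_i=E[\phi\phi^T]$.

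**Lemma A.2 (Moments).** *With probability at least $0.98$ over part 3,*
$$\sum_i\|\hat H_i-H_i\|\le\nu,\qquad \sum_j\Big\|\sum_ix_j(i)(\hat H_i-H_i)\Big\|^2\le\nu^2 .$$

We condition on this event as well. Define
$$C_l=V^TE[W_l\,\phi\phi^T]V\succeq0,\qquad Z_l=\frac1{1+2\kappa}\sum_j(G^{-1})_{lj}B_j .$$

**Lemma A.3 (Hidden basis).** *We have $\|\sum_lC_l-I\|\le\xi$ and $\|(1+2\kappa)Z_l-C_l\|\le\xi$. Moreover, with $\delta_l'=\delta_l+9\kappa\le0.01$:*

*(H1) $\ \big\|\sum_{l,l'}Q_{ll'}Z_lZ_{l'}\big\|\le\max_lQ_{ll}$ for every $Q\succeq0$.*

*(H2) $\ \lambda_{\max}(Z_l)\ge1-\delta_l'$ for every $l$.*

### A.2 Finding the hidden basis

Step 5 uses nothing but (H1) and (H2).

**Theorem A.4.** *Let $B_1,\dots,B_k$ be obtained by an unknown invertible linear change of basis from symmetric $N\times N$ matrices $Z_1,\dots,Z_k$ that satisfy (H1) and (H2) with all $\delta_l'\le0.01$. Then Step 5 runs in time $\mathrm{poly}(k,N)$. With probability at least $0.99$, after a permutation,*
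$$|u_l^TZ_lu_l|\ge1-1.05\,\delta_l'\qquad\text{for every }l .$$

Step 5 does not depend on the basis. If $B_j=\sum_lA_{jl}Z_l$, the substitutions $f\mapsto A^Tf$, $y\mapsto A^{-1}y$, $Q\mapsto A^TQA$ turn a run on $(B_j)$ into a run on $(Z_l)$, and $\ln\det Q$ changes only by a constant. So **in the proof of correctness we take $B_l=Z_l$.**

Call $y\in\mathbb R^k$ *$\eta$-pure for $l$* if $|y|_1\le1$ and $y_l\ge1-\eta$.

**Lemma A.5 (Pure points).** *Let $F\subseteq[k]$ and $\eta<1/2$. For each $l\in F$, let $z^l$ be $\eta$-pure for $l$.*

*(a) If $p$ is a seminorm with $p(e_l)=0$ for all $l\notin F$, then $\max_lp(e_l)\le\max_{l\in F}p(z^l)/(1-2\eta)$.*

*(b) If $f\cdot z^l=0$ for all $l\in F$, then $|f_l|\le\frac\eta{1-\eta}\max_{l'\notin F}|f_{l'}|$ for all $l\in F$. The coordinates of such an $f$ outside $F$ can be prescribed arbitrarily.*

Here a maximum over the empty set is $0$.

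**Lemma A.6 (Norms and probes).**

*(a) Every point returned by Probe has $|y|_1\le1$. For all $f$, $y$ and $Q\succeq0$,*
$$0.98|f|_\infty\le\|f\|_B\le|f|_\infty,\qquad |y|_1\le\|y\|_*\le\frac{|y|_1}{0.98},\qquad \max_lQ_{ll}\le\frac{\|\Gamma(Q)\|}{0.98^2}.$$

*(b) Suppose $f_l>0$ and $|f_{l'}|\le\theta f_l$ for all $l'\ne l$, where $\theta<1$. Then $\mathrm{Probe}(f)$ is $\delta_l'\frac{1+\theta}{1-\theta}$-pure for $l$.*

Say that $l$ is *found* if $L\cup-L$ contains a point that is $0.03$-pure for $l$. Let $F$ be the set of found indices. The algorithm does not know $F$.

**Lemma A.7a (Selection).** *After changing signs, the set chosen in Step 5(a) is $S=\{z^l:l\in F\}\cup S'$. Here $z^l$ is $\frac14$-pure for $l$, and every $y\in S'$ has $\sum_{l\in F}|y_l|\le0.1$. If $F=[k]$, then $S'$ is empty.*

**Lemma A.7 (Two-level ellipsoid).** *Suppose $F\neq[k]$, and let $Q$ be the matrix computed in Step 5(b). There are $l\notin F$ and $g\in\mathbb R^k$ with*
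$$g_l=1,\qquad |g_{l'}|\le\tfrac13\ \ (l'\ne l),\qquad g^TQ^{-1}g\le2.25 .$$

## Appendix B: Proofs of Correctness

### B.1 Estimating the moments

**Proof of Lemma A.1.** Let $\pi=E[P]$. We have $\sum_iD_i=2$. If $\pi_i\le2/d$, then $D_i\ge\pi_i/2$ automatically. Otherwise this inequality fails with probability at most $e^{-s\pi_i/8}\le e^{-s/4d}$, by the Chernoff bound. So with probability at least $0.99$ we have $D_i\ge\pi_i/2$ for all $i$. Condition on this.

The vector $y^l=E[\psi_l^2W]/E[\psi_l^2]$ is $0.01$-pure for $l$, and $|\psi_l|\le1$. Given $v$, choose $l$ with $|v_l|=|v|_\infty$. By Jensen's inequality,
$$E(v\cdot W)^2\ge E[\psi_l^2(v\cdot W)^2]\ge\tau(v\cdot y^l)^2\ge0.98^2\,\tau|v|_\infty^2\ge\tau|v|^2/2k .$$
By Cauchy–Schwarz, $|D^{-1/2}Mv|\ge|Mv|_1/\sqrt2\ge\gamma|v|/\sqrt2$. Hence
$$\Sigma:=E\hat\Sigma=D^{-1/2}M\,E[WW^T]\,M^TD^{-1/2}$$
has rank $k$, and its $k$-th eigenvalue is at least $\lambda:=\gamma^2\tau/4k$.

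A summand $J$ of $\hat\Sigma$ satisfies $\|J\|\le d$ and $J^2\preceq(e_ie_i^T+e_{i'}e_{i'}^T)/(2D_iD_{i'})$. Therefore $EJ^2\preceq\mathrm{diag}(d\pi_i/D_i)\preceq2dI$.

The matrix Bernstein inequality [21] concerns the mean of $s$ independent, identically distributed, centered symmetric $d\times d$ matrices, each of norm at most $R$ and with second moment of norm at most $\sigma^2$. It says that the norm of the mean exceeds $x$ with probability at most $2d\exp\big(-sx^2/(2\sigma^2+2Rx/3)\big)$. We apply it with $R=\sigma^2=2d$ and obtain $\|\hat\Sigma-\Sigma\|\le\lambda/10$ with probability at least $0.99$.

By Weyl's inequality, the discarded eigenvalues of $\hat\Sigma$ have modulus at most $\lambda/10$. So $\|(I-UU^T)\Sigma\|\le\lambda/5$. Every $z$ in the range of $D^{-1/2}M$ equals $\Sigma z'$ with $|z'|\le|z|/\lambda$. Thus $|(I-UU^T)z|\le|z|/5$, and
$$|Gv|\ge\sqrt{24/25}\;\gamma|v|/\sqrt2\ge\gamma|v|/2 .$$

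The identity $E[x(i)\mid W]=GW$ is immediate. Finally, $P_i\le\max_lM_{il}\le\pi_i/w\le2D_i/w$, so
$$E[\,|x(i)|^2\mid W]=\sum_i\frac{P_i}{D_i}|U^Te_i|^2\le\frac{2k}w.\qquad\blacksquare$$

**Proof of Lemma A.2.** The words are independent given $W$, so $E\hat H_i=H_i$. Put $\Lambda=2k/w$. We bound spectral norms by Frobenius norms, and variances by second moments:
$$E\Big(\sum_i\|\hat H_i-H_i\|\Big)^2\le\frac{d\,E\|Y\|_F^2}{s}\le\frac{d\Lambda^{2t}}s,$$
$$E\sum_j\Big\|\sum_ix_j(i)(\hat H_i-H_i)\Big\|^2\le\frac{E[\,|x(i_m)|^2\|Y\|_F^2]}s\le\frac{\Lambda^m}s .$$
Since $\nu^{-2}=4k^2\kappa^{-6}\tau^{-2}(2/\gamma)^{2m}$, the hypothesis on $s$ gives $s\ge100\,d\Lambda^m/\nu^2$. Markov's inequality completes the proof. $\blacksquare$

**Proof of Lemma A.3.** We have $V^T\hat HV=I$ and $\|V\|^2\le1/\zeta$. So $\sum_lC_l=V^THV$ is within $\nu/\zeta\le\xi$ of $I$.

Next, $\sum_ix_j(i)H_i=\sum_lG_{jl}E[W_l\phi\phi^T]$. Hence $B_j=\sum_lG_{jl}C_l+E_j$, with $\sum_j\|E_j\|^2\le(\nu/\zeta)^2$. By Cauchy–Schwarz,
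$$\|(1+2\kappa)Z_l-C_l\|\le\|G^{-1}\|\,\nu/\zeta\le\xi .$$

*(H1).* By scaling, assume $Q_{ll'}=q_l\cdot q_{l'}$ for column vectors with $|q_l|\le1$. The matrix in (H1) is $K^TK$, where $K=\sum_lq_l\otimes Z_l$. Take a unit vector $u$, and vectors $v_1,v_2,\dots$ with $\sum_a|v_a|^2=1$. Two applications of Cauchy–Schwarz give
$$\sum_l\Big(\sum_aq_{la}v_a\Big)^TC_lu\le\Big(\sum_{l,a}v_a^TC_lv_a\Big)^{1/2}\Big(\sum_lu^TC_lu\Big)^{1/2}\le1+\xi .$$
So $\|\sum_lq_l\otimes C_l\|\le1+\xi$, and $\|K\|\le(1+\xi+k\xi)/(1+2\kappa)\le1$.

*(H2).* Let $b=(G^{-T})^{\otimes t}a_l/\sqrt{E[\psi_l^2]}$. Then
$$E(b\cdot\phi)^2=1,\qquad E[W_l(b\cdot\phi)^2]\ge1-\delta_l,\qquad |b|^2\le(2/\gamma)^{2t}/\tau=\kappa^2/2\zeta .$$
Write $b=Vu+b'$, with $b'$ orthogonal to the range of $V$. Since $\nu\le\zeta$,
$$E(b'\cdot\phi)^2=b'^THb'\le(\zeta+\nu)|b|^2\le\kappa^2 .$$
The triangle inequality in $L^2$ now gives
$$|u|^2=(Vu)^T\hat H(Vu)\le(1+\kappa)^2+\nu|b|^2\le(1+2\kappa)^2,$$
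$$u^TC_lu\ge(\sqrt{1-\delta_l}-\kappa)^2\ge1-\delta_l-2\kappa .$$
So $\lambda_{\max}(C_l)\ge1-\delta_l-6\kappa$, and $\lambda_{\max}(Z_l)\ge(1-\delta_l-7\kappa)/(1+2\kappa)\ge1-\delta_l-9\kappa$. $\blacksquare$

### B.2 Identifying the vertices

**Proof of Lemma A.5.** (a) We may assume $p\neq0$. Choose $l$ maximizing $p(e_l)$; then $l\in F$. The triangle inequality gives $p(z^l)\ge(1-\eta)p(e_l)-\eta\,p(e_l)$.

(b) For $l\in F$, the equation $f\cdot z^l=0$ gives $(1-\eta)|f_l|\le\eta|f|_\infty$. Since $\eta<1-\eta$, a nonzero $f$ attains $|f|_\infty$ outside $F$. This proves the inequality. It also shows that restriction to the coordinates outside $F$ is injective on the space of such $f$. That space has dimension at least $k-|F|$, so the restriction is onto. $\blacksquare$

**Proof of Lemma A.6.** (a) Taking $Q=ff^T$ in (H1) gives $\|f\|_B\le|f|_\infty$. Therefore $y(u):=(u^TZ_lu)_l$ has $|y(u)|_1\le1$ for every unit vector $u$. By (H2), for each $l$ some point $y^l=y(u)$ is $\delta'_l$-pure for $l$.

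Lemma A.5(a) with $p(y)=|f\cdot y|$ now gives $0.98|f|_\infty\le\|f\|_B$. The bounds on $\|y\|_*$ follow by duality. For $f\sim N(0,Q)$,
$$y(u)^TQ\,y(u)=E\,(u^TB(f)u)^2\le E\,u^TB(f)^2u=u^T\Gamma(Q)u .$$
Lemma A.5(a) with $p(y)=\sqrt{y^TQy}$ gives the last bound.

(b) Normalize $f_l=1$, and let $y=\mathrm{Probe}(f)$. Then
$$1-(1+\theta)\delta_l'\ \le\ f\cdot y^l\ \le\ f\cdot y\ \le\ y_l+\theta(1-y_l)\ =\ 1-(1-\theta)(1-y_l).\qquad\blacksquare$$

**Proof of Lemma A.7a.** The constants below allow for the rounding permitted in Step 5(a). Any two points of the $l_1$ unit ball satisfy
$$|y-y'|_1\le2-2\min(y_l,y_l').\tag{3}$$
For $l\in F$, let $x^l\in L\cup-L$ be $0.03$-pure for $l$. By symmetry we may assume $x^l\in L$.

*Each $x^l$ passes.* By (3) and Lemma A.6, every $y'\in L\cup-L$ satisfies
$$0.49\|x^l-y'\|_*\le1-\min(x^l_l,y'_l)\le1.03-y'_l .$$
So $f=e_l$ is feasible in the test, and its value is at least $0.97$.

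*Passing points are of two kinds.* Let $y$ pass, with optimal vector $f$. Then $|f|_\infty\le1.021$ and $f\cdot y\ge0.96$, so $|y|_1\ge0.94$. For $l\in F$ and either sign,
$$\|y\pm x^l\|_*\ge(0.97-|y_l|)+(0.94-|y_l|-0.03)=1.88-2|y_l| .\tag{4}$$
The constraints of the test therefore give $|f\cdot x^l|\le0.11+0.98|y_l|$. Also $|f\cdot x^l|\ge0.97|f_l|-0.03\cdot1.021$. Together these give
$$|f_l|\le0.15+1.021|y_l|\qquad(l\in F).$$
Put $a=\max_{l\in F}|y_l|$ and $\rho=\sum_{l\in F}|y_l|\ge a$. Then
$$0.96\le f\cdot y\le\rho\,(0.15+1.021a)+1.021(1-\rho),$$
which implies $\rho\,(0.85-a)\le0.06$.

If $a\ge3/4$, then $y$ or $-y$ is $\frac14$-pure for some $l\in F$. If $a<3/4$, then $a(0.85-a)\le0.06$. The left side is at least $0.075$ on $[0.1,0.75]$, so $a<0.1$, and hence $\rho\le0.08$. This second kind of point cannot occur when $F=[k]$, because $|y|_1\ge0.94$.

*There is one representative for each $l\in F$.* By (3), two points that are $\frac14$-pure for $l$ are within $0.52$ of each other in $\|\cdot\|_*$. So $S$ contains at most one such point, counting both signs. By maximality, some $y\in S$ is within $1.001$ of $x^l$ or $-x^l$. By (4), $|y_l|>0.4$. Such a $y$ is not of the second kind, and it is not $\frac14$-pure, up to sign, for another index. So it is $\frac14$-pure for $l$, up to sign. $\blacksquare$

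**Proof of Lemma A.7.** We first show that every $Q'\succeq0$ obeying the constraints of Step 5(b) satisfies
$$\mathrm{tr}(Q^{-1}Q')\le k+1.\tag{5}$$
Suppose not, and scale $Q'$ down until the trace equals $k+1$. Let $\mu_1,\dots,\mu_k\ge0$ be the eigenvalues of $Q^{-1}Q'$, and put $\sigma=1/(2(k+1)^2)$. The matrix $(1-\sigma)Q+\sigma Q'$ is feasible. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, it improves the objective by
$$\sum_i\ln\big(1+\sigma(\mu_i-1)\big)\ge\sigma-\sigma^2(k+1)^2=\frac1{4(k+1)^2}.$$
This contradicts the near-optimality of $Q$, and proves (5).

Let $R=[k]\setminus F$. We construct a feasible $Q'$ by deleting the part of $Q$ that involves $R$ and replacing it.

*The deletion.* Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\mathrm{span}\{Q^{1/2}e_l:l\in R\}$. Put $Q_0=Q^{1/2}\Pi Q^{1/2}$. Then
$$0\preceq Q_0\preceq Q,\qquad Q_0e_l=0\ \ (l\in R),\qquad \mathrm{tr}(Q^{-1}Q_0)=k-|R| .$$
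The seminorm $p(y)=\sqrt{y^TQ_0y}$ satisfies $p(z^a)\le1$ for $a\in F$. By Lemma A.5(a) with $\eta=1/4$, we have $p(e_a)\le2$ for all $a$.

*The replacement.* For $l\in R$, Lemma A.5(b) gives a vector $g^l$ that is orthogonal to every $z^a$, $a\in F$, and agrees with $e_l$ on $R$. Apply the same lemma to all the sums $\sum_{l\in R}\pm g^l$. This shows that $\sum_{l\in R}|g^l_a|\le1/3$ for every $a\in F$. Hence $Q_1=\sum_{l\in R}g^l(g^l)^T$ has all diagonal entries at most $1$, and so $y^TQ_1y\le|y|_1^2$ for every $y$.

*Feasibility.* Put $Q'=Q_0+0.9\,Q_1$. We check the three kinds of constraint.

- For $a\in F$, we have $Q_1z^a=0$, so $(z^a)^TQ'z^a\le1$.
- For $y\in S'$, we have $p(y)\le2\sum_{a\in F}|y_a|\le0.2$, so $y^TQ'y\le0.94$.
- By (H1), $\|\Gamma(Q')\|\le4+0.9<5$.

Now (5) gives
$$k-|R|+0.9\sum_{l\in R}(g^l)^TQ^{-1}g^l\le k+1 .$$
So some $l\in R$ has $(g^l)^TQ^{-1}g^l\le(|R|+1)/(0.9|R|)\le2.25$. Take $g=g^l$. $\blacksquare$

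**Proof of Theorem A.4.** Consider an iteration with $F\ne[k]$, and condition on the past. Take $l$ and $g$ from Lemma A.7. By Lemma A.6(a), every diagonal entry of $Q$ is at most $6$. Put $h=\sqrt{12\ln4k}$ and $\mathcal C=[-h,h]^k$. A union bound gives $\Pr(f\in\mathcal C)\ge1/2$.

Let $v=9hg$. Shifting the Gaussian density and using the symmetry of $\mathcal C$, we get
$$\Pr(f\in v+\mathcal C)=e^{-v^TQ^{-1}v/2}\,E\big[\mathbf 1_{\mathcal C}(f)\cosh(v^TQ^{-1}f)\big]\ge\tfrac12(4k)^{-c_1}.$$
On this event $f_l\ge8h$, and $|f_{l'}|\le4h$ for $l'\ne l$. By Lemma A.6(b) with $\theta=1/2$, the new point is $0.03$-pure for $l$, so $F$ grows.

The set $F$ never shrinks. So the expected number of iterations until $F=[k]$ is at most $2k(4k)^{c_1}$. By Markov's inequality, $F=[k]$ at the end of the loop with probability at least $0.99$.

By Lemma A.7a, $S$ then consists, up to signs, of one $\frac14$-pure point for each $l$. Suppose generally that $S$ consists of such points that are $\eta$-pure, with $\eta<1/2$. By Lemma A.5(b) they form a basis, and the dual vectors satisfy $|f^l_{l'}|\le\frac\eta{1-\eta}|f^l_l|$ for $l'\ne l$. By Lemma A.6(b), one round of polishing makes the $l$-th point $\delta_l'/(1-2\eta)$-pure, up to sign. The first round gives $2\delta_l'\le0.02$. The second gives $\delta_l'/0.96\le1.05\,\delta_l'$.

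For the running time, use the invariance to make the $B_j$ orthonormal in the Frobenius inner product. Then all points of $L$ have $|y|\le1$, and
$$|f|/\sqrt N\le\|f\|_B\le|f|,\qquad \mathrm{tr}\,Q/N\le\|\Gamma(Q)\|\le\mathrm{tr}\,Q .$$
Points of $L$ also have $\|y\|_*\le1$, so the right-hand sides of the constraints in 5(a) are at least $0.05$. Each convex program therefore has a feasible region with polynomially bounded outer radius and inverse inner radius. The ellipsoid method solves it to the stated accuracy in polynomial time. $\blacksquare$

### B.3 Recovering the topics

**Proof of Theorem 3.1.** The events of Lemmas A.1 and A.2 and Theorem A.4 all hold with probability at least $0.9$. The matrices $B_j$ have order $N\le k^t\le s$, so the running time is polynomial in $s$.

Fix $l$, and put $y_{l'}=u_l^TC_{l'}u_l\ge0$ for each $l'$. By Lemma A.3, $|\sum_{l'}y_{l'}-1|\le\xi$ and $Z_l\succeq-\xi I$. So the number $u_l^TZ_lu_l$ in Theorem A.4 is positive, and $y_l\ge1-1.05\,\delta_l'-\xi$. It follows that
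$$|My-M_l|_1\le\Delta\sum_{l'\ne l}y_{l'}+\xi\le\Delta(1.05\,\delta_l'+2\xi)+\xi .$$
Also $u_l^TV^TH_iVu_l=(My)_i$, so Lemma A.2 gives $|\hat M_l-My|_1\le\nu/\zeta\le\xi$. The total error is at most $1.05\Delta\delta_l+25\kappa\le1.05\Delta\delta_l+\varepsilon$. $\blacksquare$

**Proof of Corollary 3.2.** Take $t=1$, $\psi_l=W_l$ and $\tau=w$. For the second assertion, note that $W_l<\alpha$ implies $W_l\le1-\alpha$, and then $W_l(1-W_l)\le\alpha(1-\alpha)$. So
$$E[W_l^2(1-W_l)]\le(1-\alpha)E[W_l^2]+\alpha(1-\alpha)\,b\,E[W_l;\,W_l\ge\alpha]\le(1+b)(1-\alpha)E[W_l^2].\qquad\blacksquare$$

**Proof of Corollary 3.3.** Let $n=m-2=2t-1$. Write the Chebyshev polynomial as $T_n(u)=u\,q(u^2)$, where $q$ has degree $t-1$. Then
$$v\,q(v)^2\le1\quad(0\le v\le1),\qquad v\,q(v)^2=-\sinh^2\!\big(n\,\mathrm{arsinh}\sqrt{-v}\big)\quad(v<0).$$
Put $v=1-W_l-\delta-\eta$ and $\psi=W_l\,q(v)$. On the event $\mathcal E=\{W_l\ge1-\delta\}$ we have $v\le-\eta$. Therefore
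$$E[v\psi^2]\le E[W_l^2]-\cosh^2\!\big(n\,\mathrm{arsinh}\sqrt\eta\big)\,E[W_l^2;\mathcal E]\le0 .$$
The last step uses (2), the bound $\cosh^2x\ge e^{2x}/4$ and the choice of $m$. So $E[(1-W_l)\psi^2]\le(\delta+\eta)E[\psi^2]$. Since $q(v)^2\ge1$ for $v<0$, we also have $E[\psi^2]\ge\varepsilon_0w$.

On the simplex, both $v$ and the constant $1$ are linear forms in $W$ whose coefficient vectors have norm at most $\sqrt k$. By the Chebyshev recurrence, the absolute values of the coefficients of $q$ sum to at most $3^n$. Hence $\psi=\langle a,W^{\otimes t}\rangle$ with $|a|^2\le9^nk^{t-1}\le(9k)^m$. After rescaling, (1) holds with $\delta_l=\delta+\eta$ and $\tau=\varepsilon_0w/(9k)^m$. Since $1/\varepsilon_0\le e^m$, Theorem 3.1 gives the stated bound. $\blacksquare$

### B.4 Proving the lower bounds

**Proof of Theorem 4.1.** Let $x=W_1$. On the simplex, the forms of degree $t$ are exactly the polynomials of degree at most $t$ in $x$. Gauss quadrature [13] gives a probability measure, with positive weights on nodes $0\le x_0<\dots<x_t\le1$, whose moments up to order $2t+1$ equal those of $x$.

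For $\deg\psi\le t$, the ratio $E[x\psi^2]/E[\psi^2]$ is therefore a convex combination of the nodes. It equals $x_j$ when $\psi$ vanishes at the other nodes. Hence $x_t=1-\delta_1^*$ and $x_0=\delta_2^*$.

Let $M_1'=x_tM_1+(1-x_t)M_2$ and $M_2'=x_0M_1+(1-x_0)M_2$. In the second model, draw $x$ from the quadrature measure and let $P=xM_1+(1-x)M_2$. This point lies between $M_1'$ and $M_2'$. The law of a document depends only on the moments of $x$ up to order $2t+1$, so it is unchanged. The polynomials that vanish at all nodes but an extreme one are witnesses of zero impurity. $\blacksquare$

**Proof of Theorem 4.2.** Let $x_j=(1+\cos(j\pi/r))/2$ for $0\le j\le r$. Lagrange interpolation gives numbers $\ell_j$, of sign $(-1)^j$, such that
$$q(1+\eta)=\sum_j\ell_j\,q(x_j)\qquad\text{whenever }\deg q\le r .$$
Taking $q=1$ and $q(x)=T_r(2x-1)$ shows that $\sum_j\ell_j=1$ and
$$\sum_j|\ell_j|=T_r(1+2\eta)=\cosh\!\big(2r\,\mathrm{arsinh}\sqrt\eta\big)\le\frac1{3\varepsilon_0}.$$
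Let $\nu_0$ put mass $\ell_j$ at $x_j$ for each even $j$. Let $\nu_1$ put mass $1$ at $1+\eta$ and mass $|\ell_j|$ at $x_j$ for each odd $j$. These two measures have the same moments up to order $r$, and their common total mass is at most $1/(3\varepsilon_0)$. Let $\mu_i$ be the equal mixture of the normalized $\nu_i$, a unit mass at $0$ and a unit mass at $1$.

Name the two words $\pm1$, and let $p(x)$ be the word distribution with mean $\gamma(2x-1)$. In model $i\in\{0,1\}$, take $P=p(x)$ with $x\sim\mu_i$. The topics of model 0 are $p(0)$ and $p(1)$. The topics of model 1 are $p(0)$ and $p(1+\eta)$.

In both models each topic has exactly pure documents with probability at least $\varepsilon_0$, so (2) holds with $\delta=0$. Also $E[W_l^2]\ge1/(3(1+\eta)^2)\ge1/4$. The identity $|a|+|b|=\max(|a+b|,|a-b|)$ gives $|Mv|_1\ge\gamma|v|_1$. Finally, $\Delta=2\gamma$ in model 0, and $|p(1+\eta)-p(1)|_1=\eta\Delta$.

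Consider the density of a document with respect to the uniform measure on $\{\pm1\}^m$. Its Fourier coefficients of degree $j$ equal $E[(\gamma(2x-1))^j]$. These agree in the two models for $j\le r$, which proves (a). For $j>r$ they differ by at most $2(2\gamma)^j$. By Parseval's identity, when $m\gamma^2\le1/8$ the total variation distance between the two document laws is at most
$$\Big(\sum_{j>r}\binom mj(2\gamma)^{2j}\Big)^{1/2}\le\sqrt2\,(4m\gamma^2)^{(r+1)/2}.$$
Total variation distance is subadditive over independent documents, which proves (b). $\blacksquare$
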